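# Audits and Deliberate Errors: How AI Can Persuade a Career-Concerned Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who wants to look skilled may ignore accurate AI advice. We ask how much any explanation policy can do about this. In our finite model, skill is the probability that her documented analysis is sound, and soundness is correlated with the facts of the case. Advice and decisions are public, outcomes are not, and equilibria satisfy the D1 criterion. For classification under strong career concerns, we derive an explicit ceiling on accuracy that no policy of a noisy AI can exceed. The ceiling depends on how well the AI can audit her reasoning. As the noise vanishes, a black box that makes deliberate errors approaches it. Such errors can be indispensable: with two states, a binary forecast, and an independent audit, every policy that discloses the forecast is ignored. In that setting we find the exact optimal policy when the audit is strong enough and the forecast error is small. We also characterize, up to boundary cases, when an accurate AI can deliver nearly full-information payoffs in every decision problem.

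## 1. Introduction

> *No one is offended at not seeing everything; but one does not like to be mistaken.*
> Blaise Pascal, 1670

> *Men must be taught as if you taught them not, / And things unknown proposed as things forgot.*
> Alexander Pope, 1711

An expert who changes her mind on the advice of an AI tells others something about her own judgment. She may therefore reject advice that she believes is correct. Li, Li, Luo, and Zhang (2024) show that the design of the AI matters for this problem. They distinguish disagreements about what was observed (attention) from disagreements about how to interpret it (comprehension). In a model with two features and two skill levels, they find that an uninterpretable AI can outperform an interpretable one, because it conceals which kind of disagreement has occurred.

Their comparison involves two designs, and an organization has many more. It can reveal part of the evidence, report a score, tailor the explanation to the expert's analysis, or randomize. How much of the loss from career concerns can the best design recover? What must the AI know in order to recover it?

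This paper answers these questions for an accurate AI whose advice is public. We keep the premise that a decision-maker (DM) documents an analysis that may be unsound, and that she privately knows how often her analyses are sound. We allow any finite numbers of states and skill levels, and we optimize over all explanation policies. We do not assume that the most skilled DM decides efficiently. We use the D1 criterion instead, and we show that payoff shocks select the same behavior as career concerns grow and the shocks then vanish.

An example conveys the main idea. A doctor has documented a negative diagnosis. Her analysis is sound half of the time. The diagnosis is right with probability 0.9 if the analysis is sound and 0.6 if it is not, so her error rate is 25%. An AI forecasts the state with an error rate of 1%.

Suppose the AI reports a positive forecast. The probability of disease is now 0.917 if her analysis was sound and 0.985 if it was not. Every doctor believes the AI, but a less skilled doctor believes it more. Following the AI is therefore a sign of low skill. Under strong career concerns nobody follows it, and the error rate stays at 25%.

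Now let the AI also *audit* her reasoning, flagging 60% of unsound analyses and 2% of sound ones. No policy that discloses the forecast helps, whatever it reveals about the audit. But consider the cases in which the AI agrees with her diagnosis and flags her reasoning. Let the AI recommend a *positive* diagnosis, against its own forecast, in about 10.5% of them. After a positive recommendation, the probability of disease is then 0.901 whether or not her analysis was sound. Following the AI no longer signals anything, and the error rate falls to about 3%. No policy does better.

Every doctor is less convinced by the new recommendation, yet she now follows it. The deliberate errors fall on doctors who were right for the wrong reasons. They give an unskilled doctor as much reason to doubt the AI as a skilled one has. The policy is publicly known, so nobody is deceived.

We establish three main results.

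First, for classification under strong career concerns, we obtain an explicit ceiling on accuracy (Theorem 1). No policy of a noisy AI exceeds it, and a black box with deliberate errors approaches it as the noise vanishes. The ceiling is determined by what the AI can learn about the soundness of the analysis. It can be as low as the accuracy without AI and as high as one.

Second, we identify an overlap condition under which one policy neutralizes career concerns of any strength in every finite decision problem (Theorem 2). Its cost is at most proportional to the AI's error rate, when that rate is small. Up to boundary cases, the condition is also necessary.

Third, in the two-state setting of the example, we find the exact optimal policy for a sufficiently strong audit and a sufficiently accurate forecast (Theorem 3).

**Related literature.** This paper connects to three literatures. The first studies career concerns (Holmström 1999). Prendergast and Stole (1996) and Levy (2004) show that agents who know their ability may resist new information or outside advice. Our model of skill is a mixture model of the kind used by Ottaviani and Sørensen (2006). Weitzner (2024) derives algorithm aversion from reputation for a given algorithm, and Almog (2026) documents it in a field experiment. The closest paper is Li et al. (2024), from which we take the documented analysis, the public advice, and the view of skill as correct comprehension. Their averaging effect pools persuasive evidence with unpersuasive evidence. Ours can operate when no single piece of evidence is persuasive, through a reversal of the kind described by Simpson (1951). We also differ in equilibrium selection, as Remark 1 explains.

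The second literature studies information design (Kamenica and Gentzkow 2011). Salas (2019) and Li (2024) consider the persuasion of a career-concerned politician. Our designer wants only correct decisions. Athey, Bryan, and Gans (2020) show that a less reliable AI can motivate human effort. Here there is no effort, and errors matter because they change what compliance signals.

The third literature studies fair classification. Randomizing a predictor to equalize its errors across groups appears in Hardt, Price, and Srebro (2016). The independence property in Theorem 2 is known in that literature as sufficiency; see Zeng, Dobriban, and Cheng (2022) on the related criterion of predictive parity. In our setting the relevant group is unobserved, and the constraint comes from equilibrium behavior.

## 2. Model

### 2.1. Latent Fundamentals: State, Skill, and Soundness

All random variables take finitely many values. A DM chooses an action $a$ from a finite set and obtains the decision payoff $u(a,Z)\in[0,1]$. The state $Z$ takes $N\ge2$ values, each with positive probability. In a *classification task*, the actions are the states and $u(a,Z)=\mathbb I(a=Z)$. The expected decision payoff is then called *accuracy*.

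The DM privately knows her skill $t$, which takes at least two values in $(0,1)$. She analyzes the case and produces a public record $S$. Her analysis is *sound* ($K=1$) with probability $t$ and *unsound* ($K=0$) otherwise. She does not observe $K$.

The AI observes the record and its own evidence $Y$, which includes a forecast $A$ of the state. Skill matters only through soundness: given $K$, the triple $(S,Z,Y)$ is independent of $t$.

In the model of Li et al. (2024), $S$ consists of the DM's attention and comprehension signals. Her analysis is sound when she has identified the critical dimension, and $t$ is her comprehension skill.

### 2.2. Explanation Policies

An *explanation policy* specifies, for each record and each realization of the evidence, a distribution over a finite set of messages. The designer chooses the message set freely. The problem separates across records, so we fix a record and condition all probabilities on it. We write $\sigma(m\mid y)$ for the policy and $M$ for the message.

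**Definition 1 (Honest Policies).** A policy is *honest* if no message is sent after two different forecasts.

An honest policy discloses the forecast and may reveal or garble anything else. The interpretable AI ($M=Y$) and the uninterpretable AI ($M=A$) are both honest.

### 2.3. Decision Process

1. The designer publicly commits to a policy.
2. Nature draws $(t,K,S,Z,Y)$, and the AI sends $M$.
3. The DM observes $(t,S,M)$ and makes a final decision $F$.
4. An evaluator observes $(S,M,F)$. The DM's reputation $R$ is the evaluator's expectation of $t$.

The DM maximizes the expectation of $u(F,Z)+\theta R$, where $\theta>0$ measures her career concerns. The designer maximizes the expectation of $u(F,Z)$.

Each message begins a signaling game. We study its perfect Bayesian equilibria that satisfy D1 (Banks and Sobel 1987, Cho and Kreps 1987). Here D1 takes the following form. For an unused action, let $r_t$ be the reputation that would make type $t$ indifferent about deviating to it. If some $r_t$ is below the highest skill level, the evaluator attributes the deviation to the types with the lowest $r_t$.

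Define
$$
\eta=\min_{k\in\{0,1\}}\ \min_{x\in\mathbb R}\ \mathbb E\big[\,|t-x|\ \big|\ K=k\big]>0 .
$$
Career concerns are *strong* if $\theta>1/\eta$. This threshold depends only on the distribution of skill. It does not depend on the record, the AI, or the policy.

### 2.4. Preliminaries

After a message $m$, call $\operatorname{Cov}(K,u(a,Z)\mid m)$ the *covariance* of action $a$. It measures how much better the action performs when the analysis is sound.

**Lemma 1 (The Covariance Rule).** *Fix a message of positive probability.*

*(i) If career concerns are strong, every D1 equilibrium uses only actions with maximal covariance. All types rank these actions identically by expected decision payoff, and pooling on the best of them is a D1 equilibrium.*

*(ii) Suppose that one action uniquely maximizes the covariance and also uniquely maximizes every type's expected decision payoff. Then, for every $\theta>0$, pooling on it is the unique D1 outcome.*

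*(iii) Suppose instead that each action carries a private, independent Gumbel payoff shock of scale $\nu>0$, so that no action is unused. As $\theta\to\infty$ and then $\nu\to0$, behavior in every equilibrium concentrates on the best actions among those with maximal covariance.*

The DM takes the action that a skilled DM favors *relative to* an unskilled one. Part (i) applies the familiar logic by which D1 pushes pooling to the highest signal (Cho and Sobel 1990). Part (iii) reaches the same prediction, for a fixed AI and policy, through logit choice (McKelvey and Palfrey 1998) and without any restriction on beliefs.

We call the best action with maximal covariance the *selected action*, breaking any remaining tie arbitrarily. By part (i), under strong career concerns it gives the designer the highest payoff among D1 equilibria.

**Remark 1.** Li et al. (2024) attribute every departure from the high type's efficient action to the low type. This selection can differ from ours. In their leading example, the DM sees a positive feature only in the dimension she considers non-critical, so an unsound analysis implies $Z=1$. After a positive recommendation from an uninterpretable AI with imperfect comprehension, the positive decision therefore has negative covariance. Their equilibrium has both types follow the AI. With a small positive weight on accuracy, D1 has neither type follow it. (Their high type has $t=1$. The proof of Lemma 1 still applies, with $\eta$ computed from the distribution of skill given that message.)

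**Remark 2.** In a classification task with two states and two skill levels, Lemma 1(i) remains true if the evaluator also observes a signal that depends only on $Z$, including $Z$ itself. The Appendix proves this.

## 3. The Limits of AI Persuasion

We now separate what the AI can learn from how reliably it learns it. Let $B\in\mathcal B$ be the *facts* that the AI is built to assess. The facts determine the state and may also bear on the DM's reasoning. Let $\mathcal B_z$ be the set of facts that imply state $z$. Write
$$
p(b)=\Pr(B=b)>0,\qquad \kappa(b)=\Pr(K=1\mid B=b),\qquad \bar\kappa_z=\Pr(K=1\mid Z=z).
$$
We call $\kappa(b)$ the *soundness rate* of $b$. We maintain the following assumption throughout this section.

**Assumption 1.** (i) The evidence $Y\in\mathcal B$ is a noisy reading of $B$. It is independent of $K$ given $B$, and $\Gamma(y\mid b):=\Pr(Y=y\mid B=b)>0$ for all $y$ and $b$. The forecast is the state that $Y$ implies. (ii) The function $\kappa$ is not constant.

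The AI has *error at most $\delta$* if $\Gamma(b\mid b)\ge1-\delta$ for every $b$. Part (ii) of the assumption excludes only the case in which every covariance is zero.

### 3.1. Classification Tasks

For each state $z$, define its *floor* as the lowest soundness rate in any other state:
$$
f_z=\min_{b\notin\mathcal B_z}\kappa(b).
$$
Call $z$ *reachable* if $\kappa(b)>f_z$ for some $b\in\mathcal B_z$. For a reachable state, let
$$
V_z=\max_{x:\mathcal B_z\to[0,1]}\Big\{\sum_{b\in\mathcal B_z}p(b)x(b)\ :\ \sum_{b\in\mathcal B_z}p(b)x(b)\big(\kappa(b)-f_z\big)\ge0\Big\}. \tag{1}
$$
Set $V_z=0$ for the other states, and let $V^*=\sum_zV_z$.

To compute $V_z$, collect the cases in state $z$ in decreasing order of soundness rate. Stop when their average rate falls to the floor or when no cases remain. Then $V_z$ is the probability collected.

**Theorem 1 (The Ceiling on Accuracy).** *Consider a classification task under Assumption 1. There are constants $c,\delta_0>0$, depending only on the distribution of $(t,K,B)$, such that the following holds.*

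*(i) **Ceiling:** If career concerns are strong, accuracy is at most $V^*$ for every $\Gamma$, every policy, and every D1 equilibrium.*

*(ii) **Attainment:** For each $\delta\le\delta_0$, there is a policy that either names a state or abstains, with the following property. For every AI with error at most $\delta$ and every $\theta>0$, adopting the named state is the unique D1 outcome. Whatever the DM does after an abstention, accuracy is at least $V^*-c\sqrt\delta$. If $\bar\kappa_z>f_z$ for every $z$, it is at least $1-c\delta$.*

*(iii) **Failure of honesty:** Suppose that career concerns are strong and that the highest soundness rate occurs in only one state, $z^*$. For each $\delta\le\delta_0$, there is an AI with error at most $\delta$ for which accuracy is at most $\Pr(Z=z^*)+\delta^2$ under every honest policy and D1 equilibrium.*

Under strong career concerns, the best attainable accuracy therefore converges to $V^*$ as the AI's error vanishes, whatever form its errors take.

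To see where the ceiling comes from, note that the DM adopts a recommendation only if her analysis is at least as likely to be sound when the recommendation is right as when it is wrong. The soundness rate among wrong recommendations of $z$ cannot fall below $f_z$. The rate among right recommendations must therefore be at least $f_z$, which is the constraint in (1).

To attain the ceiling, the designer pushes the rate among wrong recommendations down toward the floor. The AI's accidental errors need not do this. The policy outnumbers them with deliberate errors, placed on the facts that reflect worst on the DM's reasoning. When accidental errors are rare, the deliberate ones can be rare too. An honest policy cannot outnumber its accidental errors in this way. Part (iii) shows that it can then do essentially no better than a DM who always gives the same answer.

**Corollary 1 (Forecasters and Auditors).** *Under Assumption 1:*

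*(i) If $B=Z$, then $V^*=1-\Pr\big(\kappa(Z)=\min_z\kappa(z)\big)$. With two states and strong career concerns, this is the DM's accuracy without AI.*

*(ii) If $B=(Z,K)$ and every pair $(z,k)$ has positive probability, then $V^*=1$.*

Two AIs that forecast equally well can thus lie at opposite ends of the range. Once the state is known, information about the DM's reasoning has no value for the decision itself. Yet it determines whether she uses the forecast.

### 3.2. General Decision Problems

In other tasks, the DM may have actions that overstate her confidence. It is then not enough to make a skilled DM more convinced than an unskilled one. A policy that works for every task must make them equally convinced. Say that the facts satisfy *overlap* if
$$
\min_{b\in\mathcal B_{z'}}\kappa(b)<\bar\kappa_z<\max_{b\in\mathcal B_{z'}}\kappa(b)\qquad\text{for all }z\ne z'. \tag{2}
$$

**Theorem 2 (One Policy for All Decisions).** *Maintain Assumption 1.*

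*(i) **Sufficiency:** Suppose that overlap holds. There are $c,\delta_0>0$, depending only on $p$ and $\kappa$, such that every AI with error at most $\delta\le\delta_0$ has a policy that names a state $M$, satisfies $\Pr(M=Z)\ge1-c\delta$, and makes $Z$ independent of $t$ given $M$. For every decision problem and every $\theta>0$, maximizing the decision payoff after each message is then a D1 equilibrium. It yields at least*
$$
\mathbb E\big[\max_a u(a,Z)\big]-c\delta .
$$
*With Gumbel shocks, equilibrium behavior is unique and is the same as without career concerns. These conclusions persist if the evaluator observes a signal that depends only on $Z$.*

*(ii) **Necessity:** Suppose that (2) fails even with weak inequalities. There is a decision problem in which, under strong career concerns, the decision payoff is bounded away from $\mathbb E[\max_a u(a,Z)]$, uniformly over $\Gamma$, policies, and D1 equilibria.*

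The policy in part (i) arranges its errors so that the soundness rate is the same whether the recommendation is right or wrong, and whichever way it is wrong. All types then hold the same belief about the state. The designer needs to know $p$, $\kappa$, and $\Gamma$, but not the task or the strength of career concerns.

**Remark 3.** Consider the model of Li et al. (2024) with attention errors in both directions and imperfect comprehension. The facts are the two features and the critical dimension. At every record, each state contains facts with $\kappa=0$ and facts with $\kappa=1$, so overlap holds. Optimal accuracy therefore tends to one as the AI improves.

Interpretability does not achieve this under strong career concerns. Suppose an accurate AI reports two different features. If the DM's analysis is sound, the state very likely equals the feature in her own critical dimension. Otherwise it very likely equals the other feature. By Lemma 1 she follows her own dimension, so her comprehension errors remain.

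## 4. Forecasts and Audits

We now move from limits to exact results in a two-state classification task.

### 4.1. Setup

Let $Z\in\{0,1\}$ and $\pi_{kz}=\Pr(K=k,Z=z)>0$. Suppose that the record points to state 0 more reliably when the analysis is sound:
$$
\Lambda:=\frac{\pi_{10}\pi_{01}}{\pi_{11}\pi_{00}}>1 .
$$
Career concerns are strong throughout this section. Without AI, the DM therefore chooses 0.

In place of Assumption 1, let $Y=(A,G)$. The distribution of the forecast $A$ depends only on $Z$, and that of the audit grade $G$ depends only on $K$. They are independent given $(K,Z)$, and all their likelihoods are positive. Let $g_k$ be the distribution of $G$ given $K=k$. Let $G^*$ be a grade that minimizes $g_1/g_0$, and let $\ell$ be this minimum.

### 4.2. Analysis and Results

For the first result, the forecast may take any finite number of values. Let $\Lambda_A$ be its largest likelihood ratio divided by its smallest, and define $\Lambda_G$ in the same way for the audit. Let $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$.

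**Proposition 1 (Forecasts and Audits Are Complements).** *If $\psi(\Lambda_A)\psi(\Lambda_G)<\psi(\Lambda)$, the DM chooses 0 under every policy and D1 equilibrium. If the inequality is strictly reversed, some policy induces her to choose 1 with positive probability.*

Since $\psi(\Lambda_A)<1$, no forecast can compensate for an audit with $\Lambda_G\le\Lambda$. The underlying inequality is classical. It is a form of Birkhoff's (1957) contraction bound, and Yanagawa (1984) gives the corresponding bound for confounding. We include a short proof for completeness.

Now suppose that $A\in\{0,1\}$ is wrong with probability $\delta\in(0,\tfrac12)$ in each state. Put $r=\delta/(1-\delta)$ and
$$
\phi_1=1-\Lambda r^2,\qquad \phi_2=\ell(\Lambda-r^2),\qquad \phi_3=(\Lambda-1)r,
$$
$$
\gamma=\ell(\pi_{10}-r\pi_{11})+(\pi_{00}-r\pi_{01}).
$$
When $\Lambda\ell<1$ and $\delta$ is small, let $\varepsilon>0$ be the smaller root of
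$$
\ell\phi_3\varepsilon^2-(\phi_1-\phi_2)\varepsilon+\phi_3=0. \tag{3}
$$

**Theorem 3 (The Optimal AI Errs on Purpose).** *In this setting, the following holds.*

*(i) For every $\delta$, the DM chooses 0 under every honest policy and D1 equilibrium.*

*(ii) Suppose that $\Lambda\ell<1$ and that $\delta$ is sufficiently small. The minimum error rate over all policies and D1 equilibria is exactly*
$$
\delta+(1-\delta)\gamma\varepsilon
=\delta\left[1+\frac{(\Lambda-1)(\ell\pi_{10}+\pi_{00})}{1-\Lambda\ell}\right]+O(\delta^2).
$$
*It is attained by the following black box. If $A=1$, recommend 1. If $A=0$ and $G=G^*$, recommend 1 with probability $\varepsilon/g_0(G^*)$. Otherwise, recommend 0.*

For small $\delta$, the bracket is the factor by which career concerns multiply the AI's error rate under the best design. The factor falls as the worst audit grade becomes more conclusive.

At the optimum, both actions have zero covariance after a positive recommendation, and following it is the selected action. A slightly higher rate of deliberate errors makes compliance the unique D1 outcome for every $\theta>0$, by Lemma 1(ii).

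The example in the Introduction has $\Lambda=6$, $\ell=1/30$, and $\delta=0.01$. It satisfies the smallness conditions listed in the proof, with $\varepsilon\approx0.0632$ and a minimum error rate of about 0.0296.

## 5. Conclusion

When advice is public and career concerns are strong, an expert follows advice only if it convinces the skilled at least as much as the unskilled. This yields an exact ceiling on what a noisy AI can contribute to classification. The ceiling depends on the AI's ability to assess the expert's reasoning, and approaching it can require recommendations that contradict the AI's own forecast.

The results suggest that an organization facing such resistance may gain more from an AI that audits than from one that forecasts better. They also show that a rule requiring the AI to disclose its forecast can remove the AI's entire value.

Our analysis takes the expert's record as truthful and assumes that the designer can commit. The upper bounds assume that outcomes are unobserved, except in the case covered by Remark 2. We have not characterized optimal policies for moderate career concerns, for payoff shocks of fixed size, or for confidential advice.

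## Appendix. Proofs

### Proof of Lemma 1

Condition on $m$ throughout. If both values of $K$ are possible, let $u_k(a)=\mathbb E[u(a,Z)\mid K=k]$ and $d(a)=u_1(a)-u_0(a)$. The covariance of $a$ is $\operatorname{Var}(K)\,d(a)$. Type $t$'s expected decision payoff is
$$
U_t(a)=u_0(a)+w_t\,d(a),\qquad w_t=\Pr(K=1\mid t).
$$
The odds of $w_t$ are proportional to $t/(1-t)$, so $w_t$ is strictly increasing. If only one value of $K$ is possible, all types share a belief, and the same representation holds with $d\equiv0$.

We use three facts. First, payoff differences between actions with equal $d$ do not depend on $t$. Second, if $t$ uses $a$ and $t'$ uses $a'$, adding their incentive constraints gives
$$
(w_t-w_{t'})\big(d(a)-d(a')\big)\ge0. \tag{4}
$$
Third, the distribution of $t$ is a mixture of its distributions given $K=0$ and $K=1$. Hence $\mathbb E|t-x|\ge\eta$ for every $x$. In particular, $\mu:=\mathbb E[t]$ satisfies $t_{\min}+\eta\le\mu\le t_{\max}-\eta$.

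*Part (i).* Suppose that the actions used have different values of $d$. Let $H$ be the event that the DM takes an action with the highest such value. By (4), there is an $x$ with $t\ge x$ on $H$ and $t\le x$ outside $H$. Therefore
$$
\mathbb E[t\mid H]-\mathbb E[t\mid H^c]
=\mathbb E\big[|t-x|\mid H\big]+\mathbb E\big[|t-x|\mid H^c\big]\ge\eta .
$$
Two used actions then differ in reputation by at least $\eta$. Since $\theta\eta>1$, no type would take the one with the lower reputation. So all used actions have the same $d$, and every type is indifferent among them.

Choose a used action $a$ with $R(a)\le\mu$, and suppose that $d(a')>d(a)$. Then $a'$ is unused, and
$$
r_t=R(a)+\frac{U_t(a)-U_t(a')}{\theta}\le\mu+\frac1\theta<t_{\max}.
$$
This expression is strictly decreasing in $t$. D1 gives $R(a')=t_{\max}$, so the deviation is profitable. Hence every used action maximizes $d$.

For existence, let all types take the best maximizer of $d$. Assign reputation $\mu$ to the other maximizers, for which $r_t$ is constant. Assign $t_{\min}$ to all remaining actions, for which $r_t$ is increasing. These beliefs satisfy D1, and no deviation is profitable.

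*Part (ii).* Let $a^*$ be the action in the statement. If $a^*$ and another action $a$ are both used, (4) gives $R(a^*)\ge R(a)$. Every type then strictly prefers $a^*$, a contradiction. If $a^*$ is unused, then
$$
r_t=\max_{a\text{ used}}\Big\{R(a)+\frac{U_t(a)-U_t(a^*)}{\theta}\Big\}
$$
is below $t_{\max}$ and strictly decreasing in $t$. D1 again makes the deviation profitable. Finally, pooling on $a^*$ is a D1 equilibrium when every other action receives $t_{\min}$.

*Part (iii).* Type $t$ chooses $a$ with probability $\exp\{(U_t(a)+\theta R(a))/\nu\}/D_t$, where $D_t$ normalizes. An equilibrium exists by Brouwer's theorem applied to the vector of reputations. The posterior probability of $t$ after $a$ is proportional to
$$
\Pr(t)\,e^{w_td(a)/\nu}/D_t .
$$
In a given equilibrium, $R(a)$ is thus a function of $d(a)\in[-1,1]$. Its derivative is $\operatorname{Cov}(t,w_t)/\nu$, computed under this posterior.

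Since $|U_t-U_{t'}|\le1$, the ratios $D_t/D_{t'}$ lie in $[e^{-1/\nu},e^{1/\nu}]$. Every type's posterior probability is therefore bounded below independently of $\theta$ and of the equilibrium. The derivative then has a positive lower bound that is also independent of them. So actions that do not maximize $d$ have vanishing probability as $\theta\to\infty$. The maximizers share one reputation, so choice among them is logit in $U_t$. It concentrates on the best of them as $\nu\to0$. ∎

### Proof of Remark 2

The evaluator forms a belief after the action and then updates it by Bayes' rule on the signal. D1 now excludes a type if, at every belief at which she weakly gains from a deviation, the other type strictly gains. If the covariances are zero, the two types have identical payoffs and the claim is immediate. Otherwise, label the states so that the high type assigns the higher probability to $Z=1$.

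Let $\Delta_z$ be the expected reputational advantage of action 1 in state $z$. With two types, updating preserves the order of beliefs, so $\Delta_0$ and $\Delta_1$ have the same sign. A DM with belief $q=\Pr(Z=1)$ gains
$$
q(1+\theta\Delta_1)+(1-q)(-1+\theta\Delta_0)
$$
from action 1. This affine function is positive at $q=1$ or negative at $q=0$. In either case, whenever the low type weakly prefers action 1, the high type strictly prefers it.

If both actions are used, it follows that action 1 reveals the high type or action 0 reveals the low type. Then $\Delta_z\ge\eta$ in both states and nobody takes action 0, a contradiction. If both types take action 0, D1 attributes action 1 to the high type, and deviating is profitable. Pooling on action 1 is supported by attributing action 0 to the low type, which D1 permits. ∎

### Proof of Theorem 1

For a nonnegative vector $q$ on $\mathcal B$, define
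$$
C_z(q)=\sum_{b\in\mathcal B_z}\ \sum_{b'\notin\mathcal B_z}q(b)q(b')\big(\kappa(b)-\kappa(b')\big).
$$
The message is independent of $K$ given $B$. Hence, for $q(b)=\Pr(B=b,M=m)$,
$$
C_z(q)=\Pr(M=m)^2\operatorname{Cov}\big(K,\mathbb I(Z=z)\mid m\big). \tag{5}
$$

*Part (i).* Let $z(m)$ be the selected action. By Lemma 1(i), accuracy is at most $\Pr(Z=z(M))$.

Fix $m$ and write $z=z(m)$. The covariances sum to zero, so that of $z$ is nonnegative. Since $\Gamma>0$, every $b$ has positive probability given $m$. It follows that
$$
\Pr(K=1\mid m,Z=z)\ \ge\ \Pr(K=1\mid m,Z\ne z)\ \ge\ f_z. \tag{6}
$$
If $z$ were not reachable, the left side would be at most $f_z$. Both inequalities would then be equalities, forcing $\kappa(b)=f_z$ for every $b$. This contradicts Assumption 1(ii), so only reachable states are selected.

For a reachable $z$, let $x(b)=\Pr(z(M)=z\mid B=b)$ on $\mathcal B_z$. Multiply the outer inequality in (6) by $\Pr(M=m,Z=z)$ and sum over messages with $z(m)=z$. This shows that $x$ is feasible in (1). Thus $\Pr(Z=z(M)=z)\le V_z$, and summing over $z$ proves the claim.

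*Part (ii).* For each reachable $z$, choose a solution $x_z^\circ$ of (1), a fact $b_z^+\in\mathcal B_z$ with $\kappa(b_z^+)>f_z$, and a fact $b_z^-\notin\mathcal B_z$ with $\kappa(b_z^-)=f_z$. For $\xi\in(0,1)$, set
$$
x_z(b)=(1-\xi)x_z^\circ(b)+\xi\,\mathbb I(b=b_z^+).
$$
For $\rho\le1/(2N)$, define the policy by
$$
\sigma(z\mid y)=
\begin{cases}
(1-N\rho)\,x_z(y),&y\in\mathcal B_z,\\
\rho,&y=b_z^-,\\
0,&\text{otherwise.}
\end{cases}
$$
At each $y$ these probabilities sum to at most one. The AI abstains with the remaining probability.

Fix the message $z$, and let $q^\circ(b)=p(b)\sigma(z\mid b)$. Then
$$
C_z(q^\circ)=\rho\,p(b_z^-)(1-N\rho)\sum_{b\in\mathcal B_z}p(b)x_z(b)\big(\kappa(b)-f_z\big)\ge c_1\rho\xi, \tag{7}
$$
where $c_1>0$ is the minimum over reachable states of $\tfrac12p(b_z^-)p(b_z^+)(\kappa(b_z^+)-f_z)$. For the state $z'$ that contains $b_z^-$, we have $C_{z'}(q^\circ)=-C_z(q^\circ)$. For all other states, $C_{z'}(q^\circ)=0$.

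The true vector $q(b)=\Pr(B=b,M=z)$ satisfies $|q(b)-q^\circ(b)|\le\delta p(b)$. Both vectors are at most $p$, so $|C_{z'}(q)-C_{z'}(q^\circ)|\le2\delta$ for every $z'$. By (5), $z$ uniquely maximizes the covariance if $c_1\rho\xi>4\delta$. Take $\xi=\sqrt\delta$ and $\rho=5\sqrt\delta/c_1$.

We also have
$$
\Pr(Z=z,M=z)\ge(1-N\rho)(1-\xi)V_z-\delta,\qquad \Pr(Z\ne z,M=z)\le\rho+\delta. \tag{8}
$$
Since $V_z>0$, the probability $\Pr(Z\ne z\mid M=z)$ tends to zero uniformly in $\Gamma$. Conditioning further on $t$ multiplies it by at most $1/\min_{t,k}\Pr(t\mid K=k)$. For small $\delta$, action $z$ is therefore uniquely best for every type, and Lemma 1(ii) applies. Summing the first bound in (8) gives accuracy at least $V^*-c\sqrt\delta$.

If $\bar\kappa_z>f_z$ for every $z$, use $x_z\equiv1$ instead. The sum in (7) is then a positive constant, so a sufficiently large constant multiple of $\delta$ serves as $\rho$. The same argument gives accuracy at least $1-c\delta$.

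*Part (iii).* Let $b^*$ maximize $\kappa$, let $n=|\mathcal B|$, and let $\Delta=\kappa(b^*)-\max_{b\notin\mathcal B_{z^*}}\kappa(b)>0$. For $y\ne b$, set $\Gamma(y\mid b)=\delta/n$ if $b=b^*$, and $\Gamma(y\mid b)=\delta^2/n$ otherwise.

Consider a message sent only after the forecast $z\ne z^*$. Rescaling $\sigma(m\mid\cdot)$ does not change the posterior, so assume that $\sum_y\sigma(m\mid y)=1$. The vector $q$ then has mass at least $(1-\delta^2)\min_bp(b)$ on $\mathcal B_z$. It has mass $p(b^*)\delta/n$ on $b^*$, and total mass at most $\delta^2$ elsewhere.

The pairs consisting of $b^*$ and a fact in $\mathcal B_z$ contribute at least $c_2\delta$ to $C_{z^*}(q)$, and at most $-c_2\delta$ to $C_z(q)$. Here $c_2=\Delta\, p(b^*)\min_bp(b)/(2n)$, and we take $\delta\le\tfrac12$. All other pairs contribute at most $\delta^2$ in absolute value to any $C_{z'}(q)$. For $\delta<c_2/2$, the DM therefore chooses $z^*$.

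So she can be right in a state other than $z^*$ only if the forecast wrongly equals $z^*$. This event has probability at most $\delta^2$. ∎

### Proof of Corollary 1

If $B=Z$, a state is reachable exactly when its soundness rate is above the minimum, and then $V_z=\Pr(Z=z)$. With two states and no AI, Lemma 1(i) implies that the DM chooses the state with the higher rate. If $B=(Z,K)$ has full support, then $f_z=0<\bar\kappa_z$ for every $z$. So every state is reachable, and $x\equiv1$ is feasible in (1). ∎

### Proof of Theorem 2

*Part (i).* We first construct a distribution of messages given the facts. We then implement it with the noisy evidence.

By (2), each $\bar\kappa_z$ lies in the interior of a compact interval $I_z$ that is contained in $(\min_{\mathcal B_{z'}}\kappa,\max_{\mathcal B_{z'}}\kappa)$ for every $z'\ne z$. For $\lambda\in I_z$, choose weights $\alpha_z(b;\lambda)\in(0,1]$ on $b\notin\mathcal B_z$, continuous in $\lambda$, such that
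$$
\sum_{b\in\mathcal B_{z'}}p(b)\,\alpha_z(b;\lambda)\big(\kappa(b)-\lambda\big)=0\qquad\text{for each }z'\ne z. \tag{9}
$$
Weights proportional to $e^{s\kappa(b)}$ on each $\mathcal B_{z'}$ will do, because the weighted mean of $\kappa$ increases strictly and continuously in $s$ over the open range of $\kappa$. By compactness, all weights are at least some $\underline\alpha>0$.

Let $\rho=2\delta/\underline\alpha$. For a vector $\boldsymbol\lambda\in\prod_zI_z$, define
$$
x_z(b)=
\begin{cases}
\rho\,\alpha_z(b;\lambda_z),&b\notin\mathcal B_z,\\
1-\sum_{z'\ne z}x_{z'}(b),&b\in\mathcal B_z.
\end{cases}
$$
For small $\delta$, all entries are at least $2\delta$, and they sum to one at each $b$.

Let $\Phi_z(\boldsymbol\lambda)$ be the mean of $\kappa$ on $\mathcal B_z$ under the weights $p(b)x_z(b)$. It is continuous and equals $\bar\kappa_z+O(\rho)$ uniformly in $\boldsymbol\lambda$. For small $\delta$, the map $\Phi$ sends $\prod_zI_z$ into itself. Fix a fixed point, which exists by Brouwer's theorem.

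If $\Pr(M=z\mid B=b)=x_z(b)$, then (9) and the fixed-point property give
$$
\Pr(K=1\mid M=z,Z=z')=\lambda_z\qquad\text{for all }z,z'.
$$
Thus $K$ is independent of $Z$ given $M$, and so is $t$. Moreover, $\Pr(M\ne Z)\le N\rho$.

To implement $x$, view $\Gamma$ as a matrix with rows $b$ and columns $y$. Since $\|\Gamma-I\|_\infty\le2\delta$, for $\delta\le\tfrac14$ it is invertible with $\|\Gamma^{-1}\|_\infty\le2$. Set $\sigma(z\mid\cdot)=\Gamma^{-1}x_z$. These vectors sum to $\Gamma^{-1}\mathbf 1=\mathbf 1$. They are nonnegative because
$$
\Gamma(b\mid b)\,\sigma(z\mid b)=x_z(b)-\sum_{y\ne b}\Gamma(y\mid b)\,\sigma(z\mid y)\ge2\delta-2\delta=0.
$$
So $\sigma$ is a policy that implements $x$.

After each message, all types hold the same belief about $Z$. They therefore have identical payoffs, with or without an outcome signal, and D1 imposes no restriction. Pooling on the best action is an equilibrium under beliefs that ignore the action. It pays at least as much as acting as if $Z=M$, which gives the stated bound. With Gumbel shocks, all types have the same choice probabilities in every equilibrium. Reputation is then independent of the action and does not affect choice.

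*Part (ii).* For each state $z$, offer a *plain* action with payoff $\tfrac34+\tfrac14\mathbb I(Z=z)$ and a *bold* action with payoff $\tfrac12\mathbb I(Z=z)$. The full-information payoff is one.

If $K$ and $Z$ are dependent given $m$, then $\operatorname{Cov}(K,\mathbb I(Z=z)\mid m)>0$ for some $z$, and only bold actions have maximal covariance. A plain action is thus selected only if $K$ and $Z$ are independent given $m$.

Take $z\ne z'$ such that $\bar\kappa_z$ is at distance $\Delta>0$ from $J=[\min_{\mathcal B_{z'}}\kappa,\max_{\mathcal B_{z'}}\kappa]$. Let $\mathcal M$ be the set of messages after which the plain action for $z$ is selected. Every state is possible after every message, so each $m\in\mathcal M$ satisfies
$$
\Pr(K=1\mid m,Z=z)=\Pr(K=1\mid m,Z=z')\in J .
$$
Averaging over messages given $Z=z$ yields $\Pr(M\notin\mathcal M\mid Z=z)\ge\Delta$. On the event that $Z=z$ and $M\notin\mathcal M$, the selected action pays at most $\tfrac34$. By Lemma 1(i), the expected decision payoff is at most $1-\Delta\Pr(Z=z)/4$. ∎

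### Proof of Proposition 1

Let $n_{kz}=\Pr(M=m\mid K=k,Z=z)$. By Lemma 1(i), the DM can choose 1 only if
$$
n_{11}n_{00}\ge\Lambda\,n_{10}n_{01}, \tag{10}
$$
and she must choose 1 if the inequality is strict.

Let $U$ and $W$ be the likelihood ratios of $A$ and $G$. Rescale them to have ranges $[1,\alpha^2]$ and $[1,\beta^2]$, where $\alpha=\sqrt{\Lambda_A}$ and $\beta=\sqrt{\Lambda_G}$. Under the distribution of $(A,G)$ given $(m,K=0,Z=0)$,
$$
\frac{n_{11}n_{00}}{n_{10}n_{01}}=1+\frac{\operatorname{Cov}(U,W)}{\mathbb E U\ \mathbb E W}.
$$
Replace $U$ and $W$ by conditionally independent mean-preserving lotteries on their endpoints. This preserves $\mathbb EU$, $\mathbb EW$, and $\mathbb E[UW]$. Let $s$ and $q$ be the probabilities of the upper endpoints, and assume by symmetry that $s\le q$. Then
$$
\frac{\operatorname{Cov}(U,W)}{\mathbb E U\ \mathbb E W}
\le\frac{(\alpha^2-1)(\beta^2-1)\,s(1-q)}{(1-s+s\alpha^2)(1-q+q\beta^2)}
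\le\frac{(\alpha^2-1)(\beta^2-1)}{(\alpha+\beta)^2}.
$$
The second step raises $s$ to $q$ and applies the Cauchy–Schwarz inequality to the denominator. Equality holds for a message that pools the pair of highest likelihood ratios with the pair of lowest ones, in the proportion $q/(1-q)=1/(\alpha\beta)$.

The largest attainable value of $n_{11}n_{00}/(n_{10}n_{01})$ is therefore $\big((\alpha\beta+1)/(\alpha+\beta)\big)^2$. Applying the increasing function $\psi$ to it gives $\psi(\Lambda_A)\psi(\Lambda_G)$. Comparison with (10) completes the proof. ∎

### Proof of Theorem 3

For a message $m$, write
$$
x_k=\sum_G\sigma(m\mid 1,G)\,g_k(G),\qquad e_k=\sum_G\sigma(m\mid 0,G)\,g_k(G).
$$
Then $n_{k1}=(1-\delta)(x_k+re_k)$ and $n_{k0}=(1-\delta)(rx_k+e_k)$.

*Part (i).* An honest message has $x_0=x_1=0$ or $e_0=e_1=0$. In either case $n_{11}n_{00}=n_{10}n_{01}>0$, so (10) fails.

*Part (ii), lower bound.* Expanding (10) gives
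$$
(1-\Lambda r^2)x_1e_0\ge(\Lambda-r^2)e_1x_0+(\Lambda-1)r(x_1x_0+e_1e_0).
$$
Any message after which action 1 is selected has $e_0>0$, by the argument in part (i). It also has $e_1\ge\ell e_0$. It therefore satisfies
$$
x_0\le h(x_1,e_0),\qquad\text{where } h(x,e):=\frac{e(\phi_1x-\ell\phi_3e)}{\phi_2e+\phi_3x}.
$$
When $\phi_1>0$, the function $h(\cdot,1)$ is increasing and concave on $[0,\infty)$. Since $h(x,e)=e\,h(x/e,1)$, the function $h$ is concave and homogeneous of degree one on $\{x\ge0,\ e>0\}$.

Equation (3) says that $h(1,\varepsilon)=1$. Let $h_x>0$ and $h_e$ be the partial derivatives at this point. Then
$$
x_0\le h_xx_1+h_ee_0,\qquad h_x+h_e\varepsilon=1,\qquad h_e=\frac{\phi_1-\phi_2-2\ell\phi_3\varepsilon}{\phi_2\varepsilon+\phi_3}. \tag{11}
$$
As $\delta\to0$, we have $\varepsilon=(\Lambda-1)\delta/(1-\Lambda\ell)+O(\delta^2)$, and hence $h_e\to\infty$.

Let $X_k\le1$ and $E_k$ be the sums of $x_k$ and $e_k$ over all messages after which action 1 is selected. Summing the first relation in (11) and using $X_1\le1$ gives
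$$
E_0\ge\varepsilon-\frac{1-X_0}{h_e}. \tag{12}
$$

Put $\beta_k=\pi_{k1}-r\pi_{k0}$ and $\gamma_k=\pi_{k0}-r\pi_{k1}$, so that $\gamma=\ell\gamma_1+\gamma_0$. Take $\delta$ small enough that all $\beta_k$ and $\gamma_k$ are positive and $h_e>\gamma/\beta_0$. Following the forecast has error rate $\delta$. Adding the cost of each departure from it, the selected actions have error rate
$$
\delta+(1-\delta)\sum_k\big[\beta_k(1-X_k)+\gamma_kE_k\big].
$$
By $E_1\ge\ell E_0$ and (12), this is at least
$$
\delta+(1-\delta)\Big[\gamma\varepsilon+\beta_1(1-X_1)+\Big(\beta_0-\frac{\gamma}{h_e}\Big)(1-X_0)\Big]\ \ge\ \delta+(1-\delta)\gamma\varepsilon .
$$
By Lemma 1(i), no D1 equilibrium has a lower error rate than the selected actions.

*Part (ii), attainment.* For small $\delta$, we have $\varepsilon\le g_0(G^*)$, so the stated policy is well defined. Its positive recommendation has $x_0=x_1=1$, $e_0=\varepsilon$, and $e_1=\ell\varepsilon$. By (3), it satisfies (10) with equality. For small $\delta$, the probability of $Z=1$ after this recommendation exceeds one half, so action 1 is selected. The negative recommendation has $x_0=x_1=0$, so action 0 is selected. The resulting error rate is $\delta+(1-\delta)\gamma\varepsilon$. Substituting the expansion of $\varepsilon$ gives the second expression in the theorem. ∎

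## References

Almog D (2026) Barriers to AI adoption: Image concerns at work. Working paper.

Athey S, Bryan K, Gans J (2020) The allocation of decision authority to human and artificial intelligence. *AEA Papers and Proceedings* 110:80–84.

Banks J, Sobel J (1987) Equilibrium selection in signaling games. *Econometrica* 55:647–661.

Birkhoff G (1957) Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85:219–227.

Cho IK, Kreps D (1987) Signaling games and stable equilibria. *Quarterly Journal of Economics* 102:179–221.

Cho IK, Sobel J (1990) Strategic stability and uniqueness in signaling games. *Journal of Economic Theory* 50:381–413.

Hardt M, Price E, Srebro N (2016) Equality of opportunity in supervised learning. *Advances in Neural Information Processing Systems* 29.

Holmström B (1999) Managerial incentive problems: A dynamic perspective. *Review of Economic Studies* 66:169–182.

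Kamenica E, Gentzkow M (2011) Bayesian persuasion. *American Economic Review* 101:2590–2615.

Levy G (2004) Anti-herding and strategic consultation. *European Economic Review* 48:503–525.

Li H (2024) Transparency and policymaking with endogenous information provision. arXiv:2204.08876.

Li H, Li J, Luo Y, Zhang X (2024) Attribution and persuasion: The paradox of interpretable AI. arXiv:2410.01114.

McKelvey R, Palfrey T (1998) Quantal response equilibria for extensive form games. *Experimental Economics* 1:9–41.

Ottaviani M, Sørensen PN (2006) Professional advice. *Journal of Economic Theory* 126:120–142.

Prendergast C, Stole L (1996) Impetuous youngsters and jaded old-timers: Acquiring a reputation for learning. *Journal of Political Economy* 104:1105–1134.

Salas C (2019) Persuading policy-makers. *Journal of Theoretical Politics* 31.

Simpson EH (1951) The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society, Series B* 13:238–241.

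Weitzner G (2024) Reputational algorithm aversion. arXiv:2402.15418.

Yanagawa T (1984) Case-control studies: Assessing the effect of a confounding factor. *Biometrika* 71:191–194.

Zeng X, Dobriban E, Cheng G (2022) Fair Bayes-optimal classifiers under predictive parity. *Advances in Neural Information Processing Systems* 35.
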